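# A Short Proof of the Error Exponents in Fixed-horizon Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three main theorems of Kartik, Nayyar and Mitra on fixed-horizon active hypothesis testing are proved by a short, self-contained argument. These theorems give the optimal misclassification exponent in an asymmetric problem, a class of strategies that attain it, and the optimal exponent in a symmetric problem. All three are derived from fractional moments of likelihood ratios. The converse is a single chain of inequalities for the moment of order $1/N$, where $N$ is the horizon. Achievability in the asymmetric problem follows from the contraction of a potential. The symmetric problem is handled by adding one term to this potential, so that the settling time of the maximum likelihood estimate need not be analyzed. The same argument shows that the usual positivity assumption on the divergences can be weakened to pairwise distinguishability, without forced exploration.

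## I. Introduction

A decision-maker who wishes to identify an unknown hypothesis can often choose which data to collect. In *active* hypothesis testing, each experiment may be chosen in light of all earlier outcomes. Kartik, Nayyar and Mitra [1] studied an agent that performs exactly $N$ experiments and then either names a hypothesis or abstains. In their asymmetric problem, the agent must recognize a given hypothesis $i$ with high probability while declaring it falsely as rarely as possible. They showed that the optimal error exponent is a max-min divergence $D^*(i)$, which extends the Chernoff-Stein lemma, and that certain deterministic adaptive strategies attain it. In their symmetric problem, every hypothesis must be recognized, and the exponent is $\min_i D^*(i)$.

We prove these three results as stated in [1]. The only tools are Jensen's and Markov's inequalities and a second-order Taylor bound. The proof differs from earlier ones in the following ways.

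1. The converse in [1] passes through data processing, an expected confidence rate, a cross-entropy decomposition and the minimax theorem. We replace all four by one estimate of the expected $N$th root of a likelihood ratio (Lemma 1).
2. Symmetric achievability in [1] imports Chernoff's tail bound on the last time the maximum likelihood (ML) estimate is wrong. It then discards an initial period and runs a second induction over nested events. We replace this by a one-step inequality that holds whether or not the estimate is right (Lemma 4).
3. That inequality also covers models in which some experiments fail to separate some pairs of hypotheses (Remark 1).

Section II contains the model and the theorems. Sections III and IV contain the complete proofs for the asymmetric and symmetric problems. Section V gives an example, and Section VI concludes.

### A. Related Work

*1) Fixed-horizon Hypothesis Testing:* The closest proofs are in [1] and in its conference version [2], which assumes $\epsilon_N\le 1/(2N)$ and does not contain Theorem 2. The converse in [2] also uses Jensen's inequality, but proceeds through the confidence rate and the min-max distribution. Its symmetric achievability proof combines Chernoff's tail bound with Azuma's inequality.

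Several of our ingredients are borrowed. The potential $V_n$ and its contraction come from [1, Appendix H], and Section III-B is a condensed form of that argument. Singling out the alternative with the smallest expected log-likelihood ratio is a device found in [3, Appendix D]. Splitting a fractional moment over an event and its complement is the usual route to data processing for Rényi divergences [4]. For passive tests, Stein's exponent is derived from such divergences in [5], and fractional moments are bounded by Jensen's inequality and Hoeffding's lemma [6] in [7].

*2) Sequential Hypothesis Testing:* The quantity $D^*(i)$ and the rule of experimenting as though the ML estimate were true are due to Chernoff [8]. His tail bound [8, Lemma 1] rests on a moment estimate of the same kind as (12) below. He assumed that every experiment separates every pair of hypotheses. This assumption was removed in [3] and [9] by adding exploration to the rule. Vaidhiyan and Sundaresan [10] conjectured that no such modification is needed in the sequential setting. Remark 1 proves the fixed-horizon counterpart of this statement.

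### B. Notation

The set of distributions on a finite set $\mathcal U$ is $\Delta\mathcal U$, and $D(p\|q)=\sum_y p(y)\log\frac{p(y)}{q(y)}$. Logarithms are natural. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under hypothesis $i$, suppressing the strategies. For an event $A$, we write $\mathbb E_i[Z;A]$ for $\mathbb E_i[Z\mathbf 1_A]$.

## II. Minimum Misclassification Error Problems

### A. System Model

The true hypothesis $X$ lies in a set $\mathcal X$ of size $M\ge2$ and has a prior $\rho_1$ with full support. The experiment set $\mathcal U$ and the observation set $\mathcal Y$ are finite. At time $n\le N$, the agent knows $I_n=(U_{1:n-1},Y_{1:n-1})$ and draws an experiment $U_n$ from a distribution $\alpha_n=g_n(I_n)$. Given $X=i$, $I_n$ and $U_n=u$, the observation $Y_n$ has distribution $p_i^u$.

Finally, the agent draws a decision $\hat X_N\in\mathcal X\cup\{\aleph\}$ from a distribution $f(I_{N+1})$, where $\aleph$ means abstention. We call $g=(g_n)$ the *experiment selection strategy* and $f$ the *inference strategy*. Their performance is measured by

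$$
\psi_N(i)=\mathbb P[\hat X_N=i\mid X=i],\qquad \phi_N(i)=\mathbb P[\hat X_N=i\mid X\ne i],
$$

and by the misclassification probability $\gamma_N=\sum_i(1-\rho_1(i))\phi_N(i)$.

### B. Problem Formulation and Preliminaries

Let $0<\epsilon_N<1$. The asymmetric and symmetric problems are

$$
\phi_N^*(i)=\inf_{f,g}\{\phi_N(i):\ \psi_N(i)\ge1-\epsilon_N\},\tag{P1}
$$

$$
\gamma_N^*=\inf_{f,g}\{\gamma_N:\ \psi_N(i)\ge1-\epsilon_N\text{ for all }i\},\tag{P2}
$$

with $\inf\emptyset=\infty$. The assumptions are those of [1]. The first two hold throughout, and the third is used only for (P2).

**Assumption 1.** For each $u$, the distributions $p_i^u$, $i\in\mathcal X$, have a common support. We fix $B>0$ such that $|\log(p_i^u(y)/p_j^u(y))|\le B$ on these supports.

**Assumption 2.** $\epsilon_N\to0$ and $\frac1N\log\epsilon_N\to0$.

**Assumption 3.** $D(p_i^u\|p_j^u)>0$ for every $u$ and all $i\ne j$.

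Define

$$
D^*(i)=\max_{\alpha\in\Delta\mathcal U}\ \min_{j\ne i}\ \sum_u\alpha(u)D(p_i^u\|p_j^u),\tag{1}
$$

and let $\alpha^{i*}$ be a maximizer. Let $\rho_n$ be the posterior given $I_n$, and let $\mathcal C_i(\rho)=\log\frac{\rho(i)}{1-\rho(i)}$. For $\alpha\in\Delta\mathcal U$ and $0\le s\le1$, put

$$
\mu_j^i(\alpha,s)=\sum_u\alpha(u)\sum_y p_i^u(y)^{1-s}p_j^u(y)^s,
$$

where $y$ runs over the common support. Jensen's inequality gives $\mu_j^i(\alpha,s)\le1$. Finally, as in [1, Criterion 1 and Appendix H], set

$$
s_N=\min\Bigg\{1,\sqrt{\frac{2\log(M/\epsilon_N)}{NB^2}}\Bigg\},\qquad
\theta_N(i)=ND^*(i)-\frac{s_NNB^2}{2}-\frac1{s_N}\log\frac M{\epsilon_N}.
$$

By Assumption 2, $s_N\to0$ and $1/s_N=O(\sqrt N)$. For large $N$, we have $\theta_N(i)=ND^*(i)-B\sqrt{2N\log(M/\epsilon_N)}$, so $\theta_N(i)/N\to D^*(i)$.

### C. Main Results

The following are Theorems 1–3 of [1].

**Theorem 1.** *For every $i\in\mathcal X$,*

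$$
\lim_{N\to\infty}-\frac1N\log\phi_N^*(i)=D^*(i).
$$

**Criterion 1.** The distribution $\alpha_n$ *meets the criterion for $i$* if, with $s=s_N$,

$$
\sum_{j\ne i}\rho_n(j)^s\mu_j^i(\alpha_n,s)\le\sum_{j\ne i}\rho_n(j)^s\mu_j^i(\alpha^{i*},s).\tag{2}
$$

This is the criterion of [1] with a common denominator cleared. The choice $\alpha_n=\alpha^{i*}$ meets it. By linearity, so does a single experiment minimizing the left side, either over $\mathcal U$ or over the support of $\alpha^{i*}$. These are the strategies ORS, DAS and DAS-RS of [1].

**Theorem 2.** *For each $N$, let the experiment selection strategy meet the criterion for $i$ at all times, with probability one. Declare $i$ exactly when $\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)\ge\theta_N(i)$. Then $\psi_N(i)\ge1-\epsilon_N$ for every $N$, and*

$$
\lim_{N\to\infty}-\frac1N\log\phi_N(i)=D^*(i).
$$

**Theorem 3.** *Under Assumption 3,*

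$$
\lim_{N\to\infty}-\frac1N\log\gamma_N^*=\min_{i\in\mathcal X}D^*(i).
$$

## III. Analysis of Problem (P1)

Fix $i$, let $A=\{\hat X_N=i\}$, and define

$$
L_n(j)=\prod_{k=1}^n\frac{p_j^{U_k}(Y_k)}{p_i^{U_k}(Y_k)},\qquad
w_j=\frac{\rho_1(j)}{1-\rho_1(i)},\qquad
\Lambda=\sum_{j\ne i}w_jL_N(j),
$$

with $L_0(j)=1$. The strategies contribute the same factors to the law of $(I_{N+1},\hat X_N)$ under every hypothesis. Hence $\mathbb P_j[A]=\mathbb E_i[L_N(j);A]$, and

$$
\phi_N(i)=\mathbb E_i[\Lambda;A].\tag{3}
$$

### A. Strategy-Independent Lower Bound

**Lemma 1.** *Let $w=\min_{j\ne i}w_j$. Every pair $(f,g)$ with $\psi_N(i)\ge1-\epsilon_N$ satisfies*

$$
e^{-D^*(i)}\le\big(\phi_N(i)/w\big)^{1/N}+e^B\epsilon_N.
$$

*Proof.* Apply (1) to the expected frequencies $\alpha(u)=\frac1N\sum_{n=1}^N\mathbb P_i[U_n=u]$. It yields some $j\ne i$ for which $L=L_N(j)$ satisfies

$$
\mathbb E_i\big[\log L^{1/N}\big]=-\sum_u\alpha(u)D(p_i^u\|p_j^u)\ge-D^*(i).
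$$

Therefore

$$
e^{-D^*(i)}\overset{a}{\le}\mathbb E_i\big[L^{1/N}\big]
\overset{b}{\le}\mathbb E_i\big[(L\mathbf 1_A)^{1/N}\big]+e^B\epsilon_N
\overset{c}{\le}\big(\mathbb E_i[L;A]\big)^{1/N}+e^B\epsilon_N.
$$

Steps $(a)$ and $(c)$ are Jensen's inequality. Step $(b)$ uses $L^{1/N}\le e^B$ and $\mathbb P_i[A^c]\le\epsilon_N$. By (3), $\mathbb E_i[L;A]\le\phi_N(i)/w$. ∎

Since $\epsilon_N\to0$ and $w^{1/N}\to1$, the lemma gives

$$
\limsup_{N\to\infty}-\frac1N\log\phi_N^*(i)\le D^*(i).\tag{4}
$$

### B. Achievability of the Rate $D^*(i)$

Write $s=s_N$, and define

$$
V_n=\sum_{j\ne i}\big(w_jL_n(j)\big)^s,\qquad \kappa=\exp\big(-sD^*(i)+s^2B^2/2\big).
$$

The definition of $\theta_N(i)$ says precisely that

$$
Me^{s\theta_N(i)}\kappa^N=\epsilon_N.\tag{5}
$$

By Bayes' rule, $\rho_{n+1}(j)$ is proportional to $\rho_1(j)L_n(j)$ as $j$ ranges over $\mathcal X$. In particular,

$$
\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)=-\log\Lambda.\tag{6}
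$$

Averaging over $(U_n,Y_n)$ gives, for $0\le t\le1$,

$$
\mathbb E_i[L_n(j)^t\mid I_n]=L_{n-1}(j)^t\,\mu_j^i(\alpha_n,t).\tag{7}
$$

**Lemma 2.** *If $i$ is declared exactly when $\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)\ge\theta$, then*

$$
\phi_N(i)\le e^{-\theta},\qquad 1-\psi_N(i)\le e^{s\theta}\,\mathbb E_i[V_N].\tag{8}
$$

*Proof.* By (6), $A=\{\Lambda\le e^{-\theta}\}$, so (3) gives the first bound. Since $x\mapsto x^s$ is subadditive, $V_N\ge\Lambda^s>e^{-s\theta}$ on $A^c$. Markov's inequality gives the second bound. ∎

**Lemma 3.** *At any history $I_n$ where $\alpha_n$ meets the criterion for $i$,*

$$
\mathbb E_i[V_n\mid I_n]\le\kappa V_{n-1}.\tag{9}
$$

*Proof.* For $j\ne i$, the function $h(t)=\log\mu_j^i(\alpha^{i*},t)$ is the log-moment generating function of $\log(p_j^U(Y)/p_i^U(Y))$, where $U\sim\alpha^{i*}$ and $Y\sim p_i^U$. Thus $h(0)=0$, and $h'(0)\le-D^*(i)$ by (1). Moreover, $h''(t)$ is the variance of this variable under a tilted law, so $h''(t)\le B^2$. Taylor's theorem gives Hoeffding's bound $\mu_j^i(\alpha^{i*},s)\le\kappa$.

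The weights $\rho_n(j)^s$ in (2) are proportional to the terms of $V_{n-1}$. Hence (7) and (2) give

$$
\mathbb E_i[V_n\mid I_n]\le\sum_{j\ne i}\big(w_jL_{n-1}(j)\big)^s\mu_j^i(\alpha^{i*},s)\le\kappa V_{n-1}.\qquad∎
$$

*Proof of Theorems 1 and 2.* Take any strategy pair as in Theorem 2, for example the one with $\alpha_n=\alpha^{i*}$. Since $V_0\le M$, Lemma 3 gives $\mathbb E_i[V_N]\le M\kappa^N$. By (8) and (5), $\psi_N(i)\ge1-\epsilon_N$ for every $N$, and hence

$$
\phi_N^*(i)\le\phi_N(i)\le e^{-\theta_N(i)}.
$$

Together with (4) and $\theta_N(i)/N\to D^*(i)$, this proves both limits. ∎

## IV. Analysis of Problem (P2)

A pair that is feasible for (P2) is feasible for (P1) for every $i$. Thus $\gamma_N^*\ge(1-\rho_1(i))\phi_N^*(i)$ for every $i$, and (4) gives

$$
\limsup_{N\to\infty}-\frac1N\log\gamma_N^*\le\min_iD^*(i).\tag{10}
$$

We now construct strategies that attain this rate. Note that every $D^*(i)$ is positive by Assumption 3.

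*1) Experiment selection strategy:* Let $\bar i_n$ be the ML estimate based on $I_n$, with ties broken by any fixed rule. As in [1], choose any $\alpha_n$ that meets the criterion for $\bar i_n$. This includes Chernoff's rule $\alpha_n=\alpha^{\bar i_n*}$ and the deterministic rules of [1].

*2) Inference strategy:* Declare $i$ if

$$
\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)\ge\theta_N'(i):=\theta_N(i)-\frac{\log2}{s_N},\tag{11}
$$

and abstain if no $i$ qualifies. We have $\theta_N'(i)/N\to D^*(i)>0$. For large $N$, condition (11) therefore forces $\rho_{N+1}(i)>1/2$, so at most one hypothesis qualifies.

*3) Feasibility:* Fix $i$ and keep the notation of Section III. Lemma 3 is only guaranteed to apply when $\bar i_n=i$. To cover the other times, we add to $V_n$ the term

$$
W_n=\sum_{j\ne i}L_n(j)^{1/2}.
$$

For distributions $p\ne q$, we have $\sum_y\sqrt{p(y)q(y)}=1-\frac12\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2<1$. By Assumption 3 and (7), there is thus a constant $r<1$, depending only on the model, such that

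$$
\mathbb E_i[W_n\mid I_n]\le rW_{n-1}.\tag{12}
$$

So $W_n$ contracts by a fixed factor, whereas the factor $\kappa$ that we need tends to one. The surplus pays for the steps at which the estimate is wrong.

**Lemma 4.** *For all sufficiently large $N$ and all $1\le n\le N$,*

$$
\mathbb E_i[V_n+W_n\mid I_n]\le\kappa\,(V_{n-1}+W_{n-1}).
$$

*Proof.* Since $s_N\to0$ and $D^*(i)>0$, for large $N$ we have

$$
s\le\tfrac12,\qquad\kappa\le1,\qquad r+M(1-\kappa)\le\kappa.
$$

If $\bar i_n=i$, add (9) and (12), and use $r\le\kappa$.

If $\bar i_n\ne i$, then $L_{n-1}(\bar i_n)\ge1$, so $W_{n-1}\ge1$. Each term of $V_{n-1}$ is at most $\max\{1,L_{n-1}(j)^{1/2}\}\le W_{n-1}$, and hence $V_{n-1}\le MW_{n-1}$. Using (7), the bound $\mu_j^i\le1$ and (12), we obtain

$$
\begin{aligned}
\mathbb E_i[V_n+W_n\mid I_n]&\le V_{n-1}+rW_{n-1}\\
&\le\kappa V_{n-1}+\big(M(1-\kappa)+r\big)W_{n-1}\\
&\le\kappa\,(V_{n-1}+W_{n-1}).\qquad∎
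\end{aligned}
$$

*Proof of Theorem 3.* Let $N$ be large. Since $V_0+W_0\le2M$, Lemma 4 gives $\mathbb E_i[V_N]\le2M\kappa^N$. By (8), (11) and (5),

$$
1-\psi_N(i)\le2Me^{s\theta_N'(i)}\kappa^N=\epsilon_N
$$

for every $i$. The strategies are therefore feasible, and (8) gives

$$
\gamma_N^*\le\gamma_N\le\sum_ie^{-\theta_N'(i)}=\exp\Big(-N\min_iD^*(i)+o(N)\Big).
$$

This matches (10). ∎

**Remark 1 (Weakening Assumption 3).** *Theorem 3 remains true, and Chernoff's unmodified rule attains the exponent, provided only that for all $i\ne j$ some experiment $u$ has $p_i^u\ne p_j^u$.*

Assumption 3 was used only for $D^*(i)>0$ and for (12). The first follows by taking $\alpha$ uniform in (1). Consequently, for all $j\ne k$, the distribution $\alpha^{k*}$ gives positive weight to an experiment separating $k$ from $j$, and so

$$
r_0:=\max_{j\ne k}\mu_j^k\big(\alpha^{k*},\tfrac12\big)<1,
$$

where the maximum is over all such pairs.

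Now let $\alpha_n=\alpha^{\bar i_n*}$. Let $j$ index a largest term of $W_{n-1}$, taking $j=\bar i_n$ if $\bar i_n\ne i$. In either case $\bar i_n\in\{i,j\}$. Since $\mu_j^i(\cdot,\frac12)=\mu_i^j(\cdot,\frac12)$, it follows that $\mu_j^i(\alpha_n,\frac12)\le r_0$. By (7), a term of size at least $W_{n-1}/M$ contracts in expectation by the factor $r_0$, and no other term grows in expectation. This proves (12) with $r=1-(1-r_0)/M$.

The condition cannot be weakened further. If no experiment separates $i$ from $j$, then $\psi_N(i)+\psi_N(j)\le1$, and (P2) is infeasible once $\epsilon_N<1/2$.

## V. An Example: Anomaly Detection

Consider the two-sensor model of [1], with $\mathcal X=\{0,1,2\}$, $\mathcal U=\{1,2\}$ and $1/2<\nu<1$. Sensor $u$ returns a bit that equals one with probability $\nu$ if $X=u$, and with probability $1-\nu$ otherwise. Sensor 1 cannot separate hypotheses 0 and 2, so Assumption 3 fails, but Remark 1 applies.

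Every nonzero divergence in this model equals $d=(2\nu-1)\log\frac{\nu}{1-\nu}$. Hence $D^*(0)=d/2$ and $D^*(1)=D^*(2)=d$, and the symmetric exponent is $d/2$. It is attained by probing sensor $\bar i_n$ when $\bar i_n\ne0$, and a uniformly random sensor otherwise.

## VI. Conclusion

We derived the three main theorems of [1] from three moments of the likelihood ratios. The moment of order $1/N$ gives the converse, and the moment of order $s_N$ gives achievability. The moment of order $1/2$ absorbs the cost of not knowing which hypothesis to verify, even when the hypotheses are only pairwise distinguishable.
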